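# Tractable Shared Component Analysis of Almost Unpaired Multimodal Mixtures: Six Pairs Replace the Shared Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two modalities that are linear mixtures of $d_{\rm C}$ shared components and, in total, $d_{\rm P}$ private components. Canonical correlation analysis (CCA) recovers the shared components from $d_{\rm C}+d_{\rm P}$ paired samples. Distribution matching on unpaired data can lower this number, but it needs extra assumptions and the global solution of a nonconvex problem. This work shows that, given the two unpaired distributions, a polynomial-time algorithm needs only $d_{\rm P}+\max\{6,L^\star\}$ pairs. Here $L^\star$ is an explicit measure of the rotational symmetry of the shared distribution, and $L^\star\le1$ whenever its symmetry group is finite. No independence, variability or genericity is required of the latent distributions. If the private components are independent of the shared ones, and the latter have no Gaussian factor, then $\max\{6,L^\star\}$ pairs suffice. No method succeeds with fewer than $L^\star$ pairs, so in this setting identifiability and polynomial-time recoverability coincide from six pairs on. The proofs rest on a structure theorem: six generic vectors generate the whole space under exponential tilting, unless the distribution has a large classical symmetry group.

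## 1 Introduction

Text in two languages, or two assays of one cell, describe the same entities in different feature spaces. A standard model treats each modality as a linear mixture of shared and private components. Recovering the shared ones is called *shared component analysis* (SCA). CCA solves this problem when there are as many paired samples as latent dimensions [2, 3].

In many applications, unpaired samples are plentiful and pairs are scarce. Practice suggests that a few pairs go a long way. For example, word embeddings in hundreds of dimensions can be aligned from 25 word pairs [4]. This raises a basic question: *How many pairs make the shared components recoverable in polynomial time, whatever their distribution?*

**Existing Studies.** Sturma et al. [5] use no pairs, but need all latent coordinates to be independent. Timilsina, Shrestha and Fu [1] replace independence by a modality variability assumption. They prove that distribution matching then identifies the shared components, given either further conditions on their distribution or $d_{\rm C}$ pairs. These results concern exact solutions of a nonconvex population criterion. Necessary conditions and finite-sample behavior are left open in [1].

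**Contributions.** We answer the question up to a universal constant.

*(i) A Polynomial-Time Algorithm under Arbitrary Dependence.* We give a procedure that uses the unpaired data to turn known pairs into new ones. It succeeds with $d_{\rm P}+\max\{6,L^\star\}$ pairs, and neither $d_{\rm P}$ nor $L^\star$ can be dropped.

*(ii) A Structure Theorem.* Started from six generic vectors, the underlying iteration can stall only at the mirror of a reflection symmetry of the distribution. This is the main mathematical result.

*(iii) The Exact Threshold under Block Independence.* Suppose the private components are independent of the shared ones, which have no Gaussian factor. With $L\ge6$ pairs, recovery is possible in polynomial time if $L\ge L^\star$, and impossible for every method otherwise.

The sample versions of the algorithms converge at the parametric rate.

**Notation.** $\overset{d}{=}$ denotes equality in distribution. $\mathbb D$ is $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$. The space $\mathbb D^{N\times u}$ carries the real inner product $\operatorname{Re}\operatorname{tr}(Y^*Y')$. $D_h$ is the derivative in direction $h$.

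## 2 Background

**Generative Model.** As in [1–3], let
$$x^{(q)}=A^{(q)}z^{(q)},\qquad z^{(q)}=(c,p^{(q)})\in\mathbb R^{d_{\rm C}}\times\mathbb R^{d_{\rm P}^{(q)}},\qquad q=1,2. \tag{1}$$
The shared part $c$ has the same distribution $\mathbb P_c$ in both modalities. Put $d_{\rm P}=d_{\rm P}^{(1)}+d_{\rm P}^{(2)}$ and $d=d_{\rm C}+d_{\rm P}$. A method *succeeds* if it returns matrices with
$$\widehat Q^{(q)}x^{(q)}=\Theta c,\qquad q=1,2, \tag{2}$$
for one invertible $\Theta$.

**Assumption 1 (Regularity).** Each $A^{(q)}$ has full column rank. Each $z^{(q)}$ has a density, zero mean, and a moment generating function that is finite near the origin.

**Assumption 2 (Weak Supervision).** We are given $L$ pairs $(x^{(1)}_\ell,x^{(2)}_\ell)$. Their latent triples $(c_\ell,p^{(1)}_\ell,p^{(2)}_\ell)$ are drawn independently from some density on $\mathbb R^d$.

We normalize the model once and for all. Replace $p^{(q)}$ by its residual after linear regression on $c$. Then whiten $c$ and $p^{(q)}$, and whiten $x^{(q)}$ within its span. Both assumptions are preserved. Now $z^{(q)}$ has identity covariance and $A^{(q)}$ is square and orthogonal.

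**Aligned SCA.** CCA succeeds when the latent triples of the pairs span $\mathbb R^d$ [2]. This takes $d_{\rm C}+d_{\rm P}$ pairs.

**Unaligned SCA and the Remaining Gap.** After whitening, the criterion of [1] is
$$\text{find } Q^{(1)},Q^{(2)}\quad\text{such that}\quad Q^{(1)}x^{(1)}\overset{d}{=}Q^{(2)}x^{(2)},\quad Q^{(q)}Q^{(q)\top}=I_{d_{\rm C}}. \tag{3}$$
Modality variability is the assumption that keeps private components out of the solutions of (3).

Solving (3) is at least as hard as finding a graph isomorphism, even when $d_{\rm P}=0$. To a graph, associate a mixture of unit-covariance Gaussians. Its centers are $\pm e_i$ for the vertices, with relative weight 1, and $\pm(e_i+e_j)$ for the edges, with relative weight 2. An invertible linear map between two such mixtures must match centers and weights. It is therefore a signed permutation that induces an isomorphism of the graphs.

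It is easy to see that one random pair selects the right solution from a finite set of candidates. The difficulty is to find that solution without searching the set.

## 3 Proposed Approach

**Pair Propagation.** Let $K^{(q)}(v)=\log\mathbb E\,e^{\langle v,x^{(q)}\rangle}$. Its gradient is the tilted mean
$$\nabla K^{(q)}(v)=\frac{\mathbb E[x^{(q)}e^{\langle v,x^{(q)}\rangle}]}{\mathbb E[e^{\langle v,x^{(q)}\rangle}]}.$$
On data, this is a softmax-weighted average of unpaired samples. Fix $r>0$ with $\mathbb E\,e^{4r\|x^{(q)}\|}<\infty$ for both $q$.

Suppose $v_1$ and $v_2$ read off the same linear function of $c$ in the two modalities. Then $\nabla K^{(1)}(v_1)$ and $\nabla K^{(2)}(v_2)$ have the same shared part, so they form a new pair. To find such $(v_1,v_2)$, define
$$[(a_1,a_2),(b_1,b_2)]=\langle a_1,b_1\rangle-\langle a_2,b_2\rangle,$$
$$\operatorname{rad}\mathcal S=\{s\in\mathcal S:[s,s']=0\text{ for all }s'\in\mathcal S\}.$$

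> **Algorithm 1.**
> 1. Let $\mathcal S$ be the span of the pairs $(x^{(1)}_\ell,x^{(2)}_\ell)$.
> 2. Draw a uniform point from the ball of radius $r$. Let $(v_1,v_2)$ be its Euclidean projection onto $\operatorname{rad}\mathcal S$.
> 3. If $(\nabla K^{(1)}(v_1),\nabla K^{(2)}(v_2))\notin\mathcal S$, enlarge $\mathcal S$ by this vector and return to Step 2.
> 4. Output $[\widehat Q^{(1)},\widehat Q^{(2)}]$, whose rows are $\sqrt2$ times an orthonormal basis of $\operatorname{rad}\mathcal S$.

The algorithm does not need to know $d_{\rm C}$.

**Identifiability by Pair Propagation.** If $c$ is rotation invariant, unpaired data say nothing about its orientation. The general form of this obstruction is as follows.

**Definition 1 (Spherical Block).** $\mathbb P_c$ has an $N\times u$ *spherical block* if, in some orthonormal coordinates, $c=(c_0,Y)$ with $Y\in\mathbb D^{N\times u}$ and
$$(c_0,UY)\overset{d}{=}(c_0,Y)\qquad\text{for all }U\in\mathbb D^{N\times N}\text{ with }U^*U=I.$$
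Let $L^\star$ be the largest value of $\lceil N/u\rceil$ over all spherical blocks, or $0$ if there is none.

Always $L^\star\le d_{\rm C}$. If $\mathbb P_c$ has finitely many orthogonal symmetries, then $L^\star\le1$. This covers all distributions with independent non-Gaussian coordinates, identically distributed or not, and all distributions whose support is a polytope.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that*
$$L\ge d_{\rm P}+\max\{6,L^\star\}.$$
*Then Algorithm 1 succeeds with probability one. It uses at most $d_{\rm C}$ evaluations of each tilted mean and $O(d^4)$ further real arithmetic operations.*

The issue is whether the algorithm can stop too early. Let $K(v)=\log\mathbb E\,e^{\langle v,c\rangle}$. Call a subspace $V\subseteq\mathbb R^{d_{\rm C}}$ *closed* if $\nabla K(v)\in V$ for all small $v\in V$. For $y=(y_1,\dots,y_L)$, let $V(y)$ be the smallest closed subspace that contains every $y_k$.

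The fixed space of any symmetry of $\mathbb P_c$ is closed, but a closed subspace need not come from a symmetry. For example, the $c_1$-axis is closed whenever $\mathbb E[c_j\mid c_1]=0$ for all $j>1$. The next theorem says that six generic vectors never get trapped by such accidents.

**Theorem 2.** *Let $c$ have zero mean, identity covariance and a moment generating function that is finite near the origin. Let $L\ge6$. For almost every $y\in(\mathbb R^{d_{\rm C}})^L$:*

*(a) the orthogonal reflection with fixed space $V(y)$ preserves $\mathbb P_c$;*

*(b) $V(y)=\mathbb R^{d_{\rm C}}$ if and only if $L\ge L^\star$.*

The idea is to view the spaces $V(y)$ as a vector bundle over the tuples $y$. Parallel transport preserves $K$, so each curvature operator is an infinitesimal symmetry of $K$ on $V(y)$. It arises from moving two of the vectors, and it annihilates the other four. Only very special Lie algebras can annihilate four generic vectors, and this forces the spherical blocks. The proofs of Theorems 1 and 2 are in Appendices A and B.

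**Necessity.** An *estimator* is any measurable, possibly randomized, function of the pairs and of the distributions of $x^{(1)}$ and $x^{(2)}$.

**Theorem 3.** *In each of the following cases, every estimator succeeds with probability at most $1/2$ on some model of the stated class that satisfies Assumptions 1 and 2.*

*(a) $L<L^\star$, and the class consists of the models with the same $\mathbb P_c$ and the same distributions of $x^{(1)}$ and $x^{(2)}$ as a given model satisfying Assumption 1.*

*(b) $L\le d_{\rm P}$, and the class consists of the models with $L^\star\le1$ and given dimensions $d_{\rm C},d_{\rm P}\ge1$.*

The proof is in Appendix C. For $L^\star\le6$, the worst-case number of pairs therefore lies between $d_{\rm P}+1$ and $d_{\rm P}+6$, with or without a limit on computation.

## 4 Fewer Pairs via Structural Constraints

**Independent Private Components.** The term $d_{\rm P}$ disappears under block independence, a condition also used in [1, 6].

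**Assumption 3.** For each $q$, $c$ and $p^{(q)}$ are independent. Moreover, $c$ has no Gaussian factor: there is no unit vector $\theta$ such that $\langle\theta,c\rangle$ is Gaussian and independent of $c-\langle\theta,c\rangle\theta$.

Coordinates within a block may be dependent. The private components may be Gaussian, or even distributed exactly like $c$, so modality variability may fail.

> **Algorithm 2.**
> 1. For each $q$, compute $\nabla^2K^{(q)}(v)-I$ at $d^2$ uniform points $v$ of the ball of radius $r$. Let $\mathcal G^{(q)}$ be the common kernel of these matrices.
> 2. Let $\mathcal Z^{(q)}$ be the space of symmetric matrices that commute with all of them and vanish on $\mathcal G^{(q)}$. Project a Gaussian matrix onto $\mathcal Z^{(q)}$. Call its eigenspaces with nonzero eigenvalue the *factors* of modality $q$.
> 3. Project $x_1^{(q)}$ onto each factor. Keep a factor if the norm of this projection also occurs for a factor of the other modality.
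> 4. Project each modality onto the sum of its kept factors, and run Algorithm 1.

**Theorem 4.** *Under Assumptions 1–3, let $L\ge6$.*

*(a) If $L\ge L^\star$, Algorithm 2 succeeds with probability one. It uses $O(d^2)$ evaluations of tilted means and covariances, two symmetric eigendecompositions, and $\operatorname{poly}(d)$ further operations.*

*(b) If $L<L^\star$, every estimator succeeds with probability at most $1/2$ on some model with the same distributions of $z^{(1)}$ and $z^{(2)}$.*

The proof is in Appendix D. In particular, six pairs suffice in every dimension when $\mathbb P_c$ has a finite symmetry group.

**Modality Variability.** Under the variability assumption, every solution of (3) satisfies $Q^{(q)}x^{(q)}=\Theta^{(q)}c$, possibly with $\Theta^{(1)}\ne\Theta^{(2)}$ [1, Theorem 1]. These outputs follow model (1) with $d_{\rm P}=0$, so Theorem 1 applies to them.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $Q^{(q)}x^{(q)}=\Theta^{(q)}c$ with invertible $\Theta^{(q)}$. Algorithm 1, run on these outputs, succeeds with probability one if $L\ge\max\{6,L^\star\}$.*

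This replaces the $d_{\rm C}$ pairs of [1, Theorem 3].

**Finitely Many Unpaired Samples.** Suppose each modality has $n$ independent samples, independent of the pairs. Replace all expectations, including those used for whitening, by sample averages. In every rank or equality test, treat values below $n^{-1/4}$ as zero. Once the data are expressed in a basis of their span, the cost is $n\operatorname{poly}(d)$.

**Theorem 5.** *Fix a model satisfying the conditions of Theorem 1 or Theorem 4(a). The sample version of the corresponding algorithm finds $d_{\rm C}$ with probability tending to one, and*
$$\min_{\Theta\ \mathrm{orthogonal}}\ \sum_{q=1}^2\big\|\widehat Q^{(q)}A^{(q)}-[\Theta,0]\big\|=O_{\mathbb P}(n^{-1/2}).$$

The proof is in Appendix E.

## 5 Related Works

*Identifiability from Unpaired Data.* The closest work is [1], whose model and weakly supervised setting we adopt. Symmetries of the data distribution are a known obstruction to linear [7] and isometric [8] alignment. The work [9] removes a finite ambiguity with a single pair, for invertible nonlinear maps with sparse Jacobians. These works do not give a polynomial-time method for every distribution.

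*Efficient Alignment.* Recent polynomial-time guarantees hold for random tensors [10] and correlated Gaussian point clouds [11]. Here the distribution is arbitrary, and only the pairs are random. Growing a few known correspondences is a heuristic in word translation [4] and in attacks on polynomial isomorphism [12]. Theorem 2 says when one such iteration is complete.

*Self-Consistency and Holonomy.* A subspace with projector $P$ is closed exactly when $\mathbb E[c\mid Pc]=Pc$, which is self-consistency in the sense of [13]. Eaton [14] showed that if every line has this property, then $c$ is spherical. Theorem 2 is a result of the same kind, in which the closed subspaces may have any dimension. Producing symmetries by parallel transport is an idea from the theory of normal holonomy [15]. Our spaces $V(y)$ resemble the generalized sections of [16], where a group is given in advance. Quadratic invariants are linked to symmetries of foliations in [17]. The trace argument in Lemma 1 is due to Andreev, Vinberg and Élashvili [18].

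*Independent Subspaces.* Steps 1 and 2 of Algorithm 2 use known ideas: Hessians of the cumulant generating function [19], uniqueness of independent subspaces [20], and Harrison's center of a form [21].

## 6 Conclusion

With access to the unpaired distributions, the shared dimension in the pair count of CCA can be replaced by $\max\{6,L^\star\}$, at polynomial computational cost. Under Assumption 3, the private dimension can be removed too, and the resulting threshold is exact from six pairs on.

**Limitations.** First, the mixtures are linear and the pairs are noiseless. Second, the constant in Theorem 5 depends on the model, and we prove no sample bound polynomial in $d$. Third, six may not be the smallest possible constant. Finally, we report no experiments.

---

# Supplementary Material

## A Proof of Theorem 1

We deduce Theorem 1 from Theorem 2. The algorithm commutes with orthogonal changes of coordinates in each modality, so we may take $A^{(q)}=I$.

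**The radical.** All pairs lie in the space
$$\mathcal M=\{((c,p^{(1)}),(c,p^{(2)}))\},$$
whose points we write as $(c,p)$ with $p=(p^{(1)},p^{(2)})\in\mathbb R^{d_{\rm P}}$. On $\mathcal M$, the shared parts cancel in $[\cdot,\cdot]$, and what remains is a nondegenerate form in $p$. Hence, if $\mathcal S\subseteq\mathcal M$ projects onto all of $\mathbb R^{d_{\rm P}}$, then
$$\operatorname{rad}\mathcal S=\mathcal S\cap(\mathbb R^{d_{\rm C}}\times\{0\}). \tag{4}$$

For $v\in\mathbb R^{d_{\rm C}}$ we have
$$\nabla K^{(q)}(v,0)=(\nabla K(v),\mu^{(q)}(v)),\qquad \mu^{(q)}(v)=\frac{\mathbb E[p^{(q)}e^{\langle v,c\rangle}]}{\mathbb E[e^{\langle v,c\rangle}]}.$$
So a query at $(v,0)\in\mathcal M$ returns the point $(\nabla K(v),\mu(v))\in\mathcal M$, where $\mu=(\mu^{(1)},\mu^{(2)})$.

**The iteration.** Almost surely, the private parts $p_1,\dots,p_{d_{\rm P}}$ of the first $d_{\rm P}$ pairs form a basis. Define a matrix $B$ and vectors $y_k$ by
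$$Bp_\ell=c_\ell\quad(\ell\le d_{\rm P}),\qquad y_k=c_{d_{\rm P}+k}-Bp_{d_{\rm P}+k}\quad(k\le L-d_{\rm P}).$$
For fixed private parts, $(B,y)$ is an invertible linear function of the shared parts. Hence $(B,y)$ has a density.

By (4) and induction, at every stage
$$\mathcal S=(V\times\{0\})\oplus\{(Bp,p):p\in\mathbb R^{d_{\rm P}}\},\qquad\operatorname{rad}\mathcal S=V\times\{0\},$$
for some subspace $V$. Initially $V$ is the span of the $y_k$. Each iteration adds to $V$ the vector
$$\Phi_B(v)=\nabla K(v)-B\mu(v),$$
where $v$ has a density on $V$.

The map $\Phi_B$ is analytic on the ball of radius $r$. Unless it sends all such $v\in V$ into $V$, the dimension grows almost surely. The algorithm therefore stops at $V(B,y)$, the smallest $\Phi_B$-invariant subspace containing the $y_k$. It makes at most $d_{\rm C}$ queries, each with $O(d^3)$ operations of linear algebra.

**Genericity.** Polarize the homogeneous Taylor terms of $\Phi_B$ into symmetric multilinear maps. The space $V(B,y)$ is spanned by the $y_k$ and all iterated applications of these maps to them. Each such vector is a polynomial in $(B,y)$.

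Since $L-d_{\rm P}\ge\max\{6,L^\star\}$, Theorem 2 gives $V(0,y)=\mathbb R^{d_{\rm C}}$ for some $y$. So the determinant of some $d_{\rm C}$ of these vectors is a nonzero polynomial in $(B,y)$. Thus $V(B,y)=\mathbb R^{d_{\rm C}}$ almost surely. The output is then $\widehat Q^{(q)}=[\Theta,0]$ with one orthogonal $\Theta$. ∎

## B Proof of Theorem 2

We first prove a lemma on Lie algebras and then apply it to the bundle $V(y)$.

### B.1 Results used

The *index* of a representation of a simple Lie algebra is the ratio of its trace form to the Killing form. It is additive over direct sums.

**Fact 1** (from the table in [18]). Up to automorphisms of the algebra, the nontrivial irreducible representations of complex simple Lie algebras with index at most $1/4$ are:

- the natural representations of $\mathfrak{sl}_N$, $\mathfrak{sp}_{2N}$ and $\mathfrak{so}_N$ (the last for $N\ge6$), with indices $\frac1{2N}$, $\frac1{2N+2}$ and $\frac1{N-2}$;
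- the spin representation of $\mathfrak{so}_7$, with index $\frac15$;
- the 7-dimensional representation of $G_2$, a half-spin representation of $\mathfrak{so}_{10}$ and a 27-dimensional representation of $E_6$, each with index $\frac14$.

**Fact 2** (first fundamental theorem [22]). For $u<N$, a real polynomial on $\mathbb D^{N\times u}$ that is invariant under left multiplication by $SO(N)$, $SU(N)$ or $Sp(N)$, respectively, is a polynomial in the real coordinates of $Y^*Y$.

**Fact 3** (Wedderburn; see [23]). Take an algebra of operators on a Euclidean space that contains the identity and is closed under transposition. The space is isometric to $\bigoplus_i\mathbb D_i^{N_i\times u_i}$ in such a way that the algebra consists of all blockwise right multiplications by matrices in $\mathbb D_i^{u_i\times u_i}$.

We also use two standard facts on connections [24]. Curvature operators lie in the holonomy Lie algebra, and a flat bundle over a convex open set has a parallel frame.

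### B.2 Lie algebras and four generic vectors

**Lemma 1.** *Let $\mathfrak h$ be a Lie algebra of skew-symmetric operators on a Euclidean space $V$. There are a subspace $V_0$ and an operator algebra $\mathcal C$, both canonically determined by $(V,\mathfrak h)$, with the following properties.*

*(i) $\mathcal C$ is closed under transposition, and its unit is the projector onto $V_0^\perp$.*

*(ii) Every $\mathfrak h$-invariant polynomial on $V$ is a polynomial in the functions $\langle e,v\rangle$, $e\in V_0$, and $\langle v,Cv\rangle$, $C\in\mathcal C$.*

*(iii) For almost every $(v_1,\dots,v_4)\in V^4$, each $X\in\mathfrak h$ that annihilates $v_1,\dots,v_4$ vanishes on $V_0$ and commutes with $\mathcal C$.*

*Proof.* The algebra $\mathfrak h$ is the direct sum of its center and compact simple ideals. Call a simple ideal *small* if its index on $V$ is at most $1/4$. Let $\mathfrak g_i$ be the small ideals and put $I_i=\mathfrak g_iV$. Then $I_i$ is $\mathfrak h$-invariant, and $I_i^\perp$ is the common kernel of $\mathfrak g_i$.

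*The small ideals.* Apply Fact 1 to the complexification of $I_i$. An irreducible summand that is not of real type occurs together with a copy of its dual, which doubles its contribution to the index. This excludes the half-spin representation of $\mathfrak{so}_{10}$ and the representation of $E_6$.

The only algebras left with two different real irreducible representations on the list are $\mathfrak{so}(6)=\mathfrak{su}(4)$, $\mathfrak{so}(7)$ and $\mathfrak{so}(8)$. Each of those representations has index at least $1/6$, so two cannot occur together. Hence $I_i$ is isometric to some $\mathbb D^{N\times u}$, with $\mathfrak g_i$ acting on the left as in this table.

| $\mathfrak g_i$ | $I_i$ | index |
|---|---|---|
| $\mathfrak{so}(N)$ | $\mathbb R^{N\times u}$ | $u/(N-2)$ |
| $\mathfrak{su}(N)$ | $\mathbb C^{N\times u}$ | $u/N$ |
| $\mathfrak{sp}(N)$ | $\mathbb H^{N\times u}$ | $u/(N+1)$ |
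| $\mathrm{Lie}(G_2)$ | $\mathbb R^{7\times1}$ | $1/4$ |
| $\mathfrak{spin}(7)$ | $\mathbb R^{8\times1}$ | $1/5$ |

In every row, the bound on the index gives $u<N$. The commutant $\mathcal C_i$ of $\mathfrak g_i$ on $I_i$ consists of the right multiplications by $\mathbb D^{u\times u}$. Its skew-symmetric part has dimension less than $\dim\mathfrak g_i$.

The spaces $I_i$ are mutually orthogonal. Otherwise some $\mathfrak g_j$ with $j\neq i$ acts nontrivially on $I_i$. Being simple, it embeds in the skew-symmetric part of $\mathcal C_i$, so $\dim\mathfrak g_j<\dim\mathfrak g_i$. Exchanging $i$ and $j$ gives a contradiction.

Put $V_0=(\bigoplus_iI_i)^\perp$ and $\mathcal C=\bigoplus_i\mathcal C_i$. Then (i) holds.

*Proof of (ii).* The $\mathfrak g_i$-invariant polynomials on $I_i$ are generated by the forms $\langle v,Cv\rangle$, $C\in\mathcal C_i$. In the first three rows this is Fact 2. In the last two it holds because the group is transitive on the unit sphere. Since $\mathfrak g_i$ acts only on $I_i$, (ii) follows.

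*Proof of (iii): $X$ commutes with $\mathcal C$.* On $I_i$, an element $X\in\mathfrak h$ acts as $Y\mapsto X_iY+YZ$, with $X_i$ and $Z$ skew-Hermitian. Let $Y_a$ be the component of $v_a$ in $I_i$. If $X$ annihilates all $v_a$, then
$$0=(X_iY_a+Y_aZ)^*Y_b+Y_a^*(X_iY_b+Y_bZ)=Y_a^*Y_bZ-ZY_a^*Y_b.$$

The real algebra $\mathbb D^{u\times u}$ is generated by two elements. Since $u<N$, the matrices $Y_1^*Y_2$ and $Y_1^*Y_3$ can take arbitrary values. Generation is a Zariski-open condition, so these two matrices generate $\mathbb D^{u\times u}$ for almost every quadruple. Then $Z$ is central, and $X$ commutes with $\mathcal C$.

*Proof of (iii): $X$ vanishes on $V_0$.* Let $\mathfrak h_1$ be the centralizer of $\mathcal C$ in $\mathfrak h$. It is an ideal, because $\mathfrak h$ normalizes $\mathcal C$. A simple ideal of $\mathfrak h_1$ that is not small acts on each $I_i$ through the center of $\mathcal C_i$, hence trivially. So its index on $V_0$ equals its index on $V$, which exceeds $1/4$.

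Let $\mathfrak h_0$ be the restriction of $\mathfrak h_1$ to $V_0$. Its center and simple ideals are mutually orthogonal for both the trace form and the Killing form. Therefore
$$4\operatorname{tr}_{V_0}(-X^2)>\operatorname{tr}_{\mathfrak h_0}\big(-(\operatorname{ad}X)^2\big)\qquad\text{for all }0\ne X\in\mathfrak h_0. \tag{5}$$

For $w\in V_0^4$, define $\phi_w:\mathfrak h_0\to V_0^4$ by $\phi_w(X)=Xw$. Its rank is maximal for almost every $w$. Take such a $w$ and $X\in\ker\phi_w$. Then $Xw'\in\operatorname{im}\phi_w$ for every $w'\in V_0^4$, since otherwise $\phi_{w+tw'}$ would have larger rank for small $t\neq0$.

Moreover, $X(X'w)=[X,X']w$. So $X$ acts on $\operatorname{im}\phi_w$ as $\operatorname{ad}X$ acts on $\mathfrak h_0/\ker\phi_w$. The eigenvalues of $\operatorname{ad}X$ are imaginary, and hence
$$4\operatorname{tr}_{V_0}(-X^2)=\operatorname{tr}_{\mathfrak h_0/\ker\phi_w}\big(-(\operatorname{ad}X)^2\big)\le\operatorname{tr}_{\mathfrak h_0}\big(-(\operatorname{ad}X)^2\big).$$
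By (5), $X=0$. Taking for $w$ the $V_0$-components of $v_1,\dots,v_4$ proves (iii). ∎

### B.3 The bundle of closed subspaces

Write $E=\mathbb R^{d_{\rm C}}$, and expand $K=\sum_jF_j$ into homogeneous polynomials. A subspace is closed if and only if every $\nabla F_j$ maps it into itself.

By polarization, $V(y)$ is spanned by countably many vectors that are polynomials in $y$. So $\dim V(y)$ takes its maximal value on an open set $\mathcal U\subseteq E^L$ of full measure. On $\mathcal U$, the orthogonal projector $P(y)$ onto $V(y)$ is smooth.

Fix $y^0\in\mathcal U$ and a product of open balls $\Omega=\Omega_1\times\dots\times\Omega_L\subseteq\mathcal U$ around it. For $y,y'\in\Omega$,
$$y'\in V(y)^L\quad\Longrightarrow\quad V(y')=V(y), \tag{6}$$
because $V(y')\subseteq V(y)$ and the dimensions agree.

**Step 1: Curvature consists of symmetries.** Give the bundle $V(y)$ over $\Omega$ the connection $v\mapsto PD_hv$. A section along a curve is parallel when its derivative is orthogonal to the fiber. Parallel transport is an isometry. It also preserves every $F_j$, since for a parallel section
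$$\tfrac{d}{dt}F_j(v)=\langle\nabla F_j(v),\dot v\rangle=0.$$

Let $\mathfrak h(y)$ be the Lie algebra of the group of linear isometries of $V(y)$ that preserve all $F_j|_{V(y)}$. This group contains the holonomy group. So the curvature operators
$$\omega(h,h')=P\,(D_hP\,D_{h'}P-D_{h'}P\,D_hP)\,P,\qquad h,h'\in E^L,$$
lie in $\mathfrak h(y)$.

Let $V_0(y)$ and $\mathcal C(y)$ be given by Lemma 1 for $(V(y),\mathfrak h(y))$. They are canonically determined, so parallel transport preserves them. They therefore form parallel subbundles.

**Step 2: These subbundles are flat.** Differentiating $P(y)y_k=y_k$ gives
$$(D_hP)\,y_k=(I-P)h_k.$$
Let $h$ be zero outside slot $i$, and $h'$ zero outside slot $j$. Then $\omega(h,h')y_k=0$ for all $k\notin\{i,j\}$. Since $L\ge6$, we can choose four such indices $k$.

If these four vectors satisfy Lemma 1(iii), then $\omega(h,h')$ vanishes on $V_0(y)$ and commutes with $\mathcal C(y)$. We can always arrange this by an arbitrarily small perturbation of the four vectors within $V(y)$. By (6), the perturbation changes none of $V(y)$, $V_0(y)$ and $\mathcal C(y)$. As $\omega$ is continuous, the conclusion holds at every $y\in\Omega$. By bilinearity, it holds for all $h,h'$.

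Thus both subbundles are flat. Every $e\in V_0(y^0)$ and $C\in\mathcal C(y^0)$ extends to a parallel field $e(y)$ or $C(y)$ on $\Omega$. Extend $C(y)$ by zero on $V(y)^\perp$. Being parallel then means
$$P\,D_he=0,\qquad P\,(D_hC)\,P=0. \tag{7}$$

**Step 3: Parallel fields are constant in $E$.** By (7),
$$D_h\langle e(y),y_1\rangle=\langle e(y),h_1\rangle.$$
So $\langle e(y),y_1\rangle$ depends only on $y_1$, and so does its gradient $e(y)$. By the same argument, $e(y)$ depends only on $y_2$. Hence $e(y)$ is constant, and $V_0(y)$ is a fixed subspace $V_0\subseteq E$.

Next, (7) gives
$$D_h\langle y_1,C(y)y_2\rangle=\langle h_1,C(y)y_2\rangle+\langle y_1,C(y)h_2\rangle.$$
So $\langle y_1,C(y)y_2\rangle$ depends only on $(y_1,y_2)$, and so does its $y_1$-gradient $C(y)y_2$. Using slot 3 in place of slot 1, we see that $C(y)y_2$ depends only on $(y_3,y_2)$. Therefore $C(y)y_2=f(y_2)$ for some function $f$. Likewise $C(y)^\top y_1=g(y_1)$.

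Now $\langle y_1,f(y_2)\rangle=\langle g(y_1),y_2\rangle$ on $\Omega_1\times\Omega_2$. Letting $y_1$ run through a basis of $E$ contained in $\Omega_1$ shows that $f(y_2)=\bar Cy_2$ for a fixed operator $\bar C$ on $E$. It follows that $g(y_1)=\bar C^\top y_1$.

Replace $y_2$ by $y_2+tv$, with $v\in V(y)$ and $t$ small. By (6) and (7), $C(y)$ does not change, so $C(y)v=\bar Cv$. Moving $y_1$ gives the same statement for transposes. Thus, for all $y\in\Omega$,
$$\bar C|_{V(y)}=C(y)|_{V(y)},\qquad\bar C^\top|_{V(y)}=C(y)^\top|_{V(y)}. \tag{8}$$
In particular, $\bar C$ commutes with $P(y)$.

The spaces $V(y)$ span $E$, because they cover $\Omega_1$. By (8), the operators $\bar C$ therefore form an algebra $\bar{\mathcal C}$ that is closed under transposition. Its unit is the projector onto the orthogonal complement of $V_0$ in $E$.

**Step 4: Conclusion.** Choose bases $(e_a)$ of $V_0$ and $(C_b)$ of $\mathcal C(y^0)$. By Lemma 1(ii), there are polynomials $\psi_j$ such that
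$$F_j(v)=\psi_j\big((\langle e_a,v\rangle)_a,\ (\langle v,\bar C_bv\rangle)_b\big) \tag{9}$$
for $v\in V(y^0)$. Parallel transport preserves both sides, so (9) holds on every $V(y)$ with $y\in\Omega$. It therefore holds on the open ball $\Omega_1$, and hence on all of $E$.

Consequently, an orthogonal map that fixes $V_0$ pointwise and commutes with $\bar{\mathcal C}$ preserves $K$, and so preserves $\mathbb P_c$. The reflection $2P(y^0)-I$ is such a map. Since $y^0\in\mathcal U$ was arbitrary, this proves (a).

By Fact 3, $E=V_0\oplus\bigoplus_i\mathbb D_i^{N_i\times u_i}$, with $\bar{\mathcal C}$ acting by right multiplication. Left multiplications commute with $\bar{\mathcal C}$, so every summand $\mathbb D_i^{N_i\times u_i}$ is a spherical block. Also, for $y\in\Omega$,
$$V(y)\supseteq V_0+\bar{\mathcal C}y_1+\dots+\bar{\mathcal C}y_L.$$
If $L\ge L^\star$, then $N_i\le Lu_i$ for all $i$. For almost every $y$, the $Lu_i$ columns of $y_1,\dots,y_L$ in block $i$ then span $\mathbb D_i^{N_i}$, and the right-hand side is $E$. Since the dimension is constant on $\mathcal U$, we get $V(y)=E$ on $\mathcal U$.

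If $L<L^\star$, take a spherical block with $N>Lu$. Let $\Pi$ be the projector of $\mathbb D^N$ onto the span of the $Lu$ columns of $y_1,\dots,y_L$ in that block. The map
$$R_y:(c_0,Y)\mapsto(c_0,(2\Pi-I)Y) \tag{10}$$
is a symmetry of $\mathbb P_c$, differs from the identity, and fixes every $y_k$. Its fixed space is closed, since $\nabla K(R_yv)=R_y\nabla K(v)$. Hence $V(y)\ne E$. This proves (b). ∎

## C Proof of Theorem 3

In each case we average over a compact family of models that have the same two unpaired distributions.

**Case (a).** Take a spherical block with $N>Lu$, and let $G$ be Haar-distributed on its group of unitary left multiplications. Model $G$ keeps modality 1 unchanged. In modality 2, it has latent vector $(G^\top c,p^{(2)})$ and mixing matrix $A^{(2)}\operatorname{diag}(G,I)$. This changes neither $\mathbb P_c$ nor the distribution of $x^{(2)}$.

Draw $c_\ell\sim\mathbb P_c$ independently of $G$, and form the pairs
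$$x_\ell^{(1)}=A^{(1)}(c_\ell,p^{(1)}_\ell),\qquad x_\ell^{(2)}=A^{(2)}(Gc_\ell,p^{(2)}_\ell).$$
Here $p_\ell^{(1)}$ and $p_\ell^{(2)}$ are drawn independently from their original conditional distributions given $c=c_\ell$ and $c=Gc_\ell$, respectively. These pairs satisfy Assumption 2 in model $G$.

Let $R$ be the reflection (10) for $(c_1,\dots,c_L)$. Given the $c_\ell$, replacing $G$ by $GR$ preserves both the Haar measure and the data. So the output is as likely to be correct for $GR$ as for $G$. By (2), no output is correct for both, since $R\ne I$. The average success probability is thus at most $1/2$, and the same bound holds for some $G$.

**Case (b).** Take $d_{\rm P}^{(1)}=0$ and $A^{(1)}=I$. Let $w\in\mathbb R^{1+d_{\rm P}}$ consist of the first coordinate of $c$ followed by $p^{(2)}$. Let $w$ be uniform on a centered ball, and let the other coordinates of $c$ be independent centered uniform variables, independent of $w$. Scale all coordinates to unit variance. The support of $c$ is a box, so $L^\star\le1$.

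Let $A^{(2)}$ act on $w$ by a Haar-distributed $G\in O(1+d_{\rm P})$ and fix the other coordinates. The distribution of $x^{(2)}$ does not depend on $G$, and a correct output determines $Ge_1$.

Draw the pairs from this model, and let $R$ be the reflection whose fixed space is the span of $w_1,\dots,w_L$. Since $L\le d_{\rm P}$, almost surely $Re_1\ne e_1$. Replacing $G$ by $GR$ preserves the data, and we conclude as in case (a). ∎

## D Proof of Theorem 4

Under Assumption 3, $(G^\top c,p^{(2)})\overset{d}{=}(c,p^{(2)})$ in case (a) of Appendix C. That construction therefore proves part (b).

For part (a), take $A^{(q)}=I$. Fix $q$ and put $H(v)=\nabla^2K^{(q)}(v)-I$. By analyticity, each new random value of $H$ almost surely enlarges the span of the previous values, until that span contains all values. So the $d^2$ sampled matrices span the same space as all the $H(v)$.

**The common kernel is private.** By independence, $H(v)$ is block diagonal with respect to the shared and private coordinates. Its shared block is $\nabla^2K-I$.

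Suppose a unit vector $\theta$ satisfies $\nabla^2K(v)\theta=\theta$ for all small $v$. Since $\nabla K(0)=0$, this gives $K(v+t\theta)=K(v)+t^2/2$ for $v\perp\theta$. That is a Gaussian factor, which Assumption 3 excludes. Hence $\mathcal G^{(q)}$ lies in the private coordinates, and the projector onto the shared coordinates belongs to $\mathcal Z^{(q)}$.

**$\mathcal Z^{(q)}$ is a commutative algebra.** Let $M,M'\in\mathcal Z^{(q)}$, and let $T$ be the third derivative of $K^{(q)}$ at any small $v$. Differentiating $MH=HM$ shows that $M$ can be moved between the arguments of $T$, and the same holds for $M'$. So
$$T(MM'a,b,w)=T(M'a,Mb,w)=T(a,Mb,M'w)=T(Ma,b,M'w)=T(M'Ma,b,w).$$
For $\theta=(MM'-M'M)a$, the vector $H(v)\theta$ is therefore constant in $v$. It equals $H(0)\theta=0$, so $\theta\in\mathcal G^{(q)}$. The ranges of $M$ and $M'$ are orthogonal to $\mathcal G^{(q)}$, so $\theta=0$.

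Thus $\mathcal Z^{(q)}$ is a commutative algebra of symmetric matrices. It is spanned by its minimal projectors, whose ranges are almost surely the factors found in Step 2.

**Matching the factors.** Because $\mathcal Z^{(q)}$ contains the shared projector, each factor lies in the shared or in the private coordinates. The shared factors sum to the whole shared space. They are determined by $\nabla^2K$, so they are the same in both modalities.

Take one factor from each modality, and consider the difference of the two squared norms in Step 3. If they are the same shared factor, the difference is zero. Otherwise it is a nonzero quadratic form in $(c_1,p_1^{(1)},p_1^{(2)})$, and is almost surely nonzero.

So exactly the shared factors are kept. The projected data follow model (1) with $d_{\rm P}=0$, and Theorem 1 applies. Apart from the two eigendecompositions, all steps are linear algebra of size polynomial in $d$. ∎

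## E Proof of Theorem 5

Run the population and sample algorithms with the same pairs and the same random draws. Condition on values of these for which the population run succeeds. Represent subspaces by their orthogonal projectors. Call a sample quantity *accurate* if it differs from its population counterpart by $O_{\mathbb P}(n^{-1/2})$.

The span of each modality is found exactly once $n\ge d$. Whitening by the symmetric inverse square root of the sample covariance is accurate, by the central limit theorem. Three kinds of operations remain.

1. *Tilted means and covariances.* At a fixed point of norm at most $r$, these are accurate by the central limit theorem and the choice of $r$. The first three derivatives of the sample version of $K^{(q)}$ are uniformly bounded in probability on the ball of radius $3r/2$. Evaluation at an accurate point is therefore accurate.

2. *Rank and equality tests.* A singular value, eigenvalue gap or difference of norms that vanishes in the population run is $O_{\mathbb P}(n^{-1/2})$ in the sample run. One that does not vanish converges to a nonzero constant. With probability tending to one, the threshold $n^{-1/4}$ gives the population decision.

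3. *Linear algebra.* Sums and products of accurate matrices are accurate. When ranks and multiplicities are decided correctly, the projectors onto ranges, kernels and eigenspaces are locally Lipschitz functions of the matrix, and so are accurate.

The number of operations is bounded independently of $n$. By induction, the final projector onto $\operatorname{rad}\mathcal S$ is accurate, and it has rank $d_{\rm C}$ with probability tending to one. Any orthonormal basis of its range is then within $O_{\mathbb P}(n^{-1/2})$ of an orthonormal basis of the true radical. This gives the claimed bound conditionally, and dominated convergence removes the conditioning. ∎
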